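# The Bias of Truncated Experience Replay in Actor-Critics: A Proof by Extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Actor-Critics with experience replay weight old data by truncated density ratios. The main theorem of Wawrzyński (2009) states that the resulting estimator has bounded variance and a bias of order $\delta^2$, where $\delta$ bounds the distance between the evaluated policy vector and those that generated the data. This paper proves that theorem from one convexity inequality and a geometric series. The idea is to continue the change of the policy beyond the evaluated vector. A trajectory whose ratio is truncated then becomes far more likely, so such trajectories must have been rare. The proof needs fewer assumptions than the original and gives more: the bias is $O(e^{-\mathrm{const}/\delta})$. An example shows that this rate is the right one.

*Key words:* reinforcement learning, experience replay, truncated importance sampling

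## 1. Introduction

In reinforcement learning an agent improves its policy using data that it gathers itself. Since the data are expensive, it pays to store them and process them repeatedly, which is called *experience replay* (Lin, 1992). Stored actions come from outdated policies, so an Actor-Critic has to reweight them by density ratios. Truncating the ratios (Uchibe & Doya, 2004; Ionides, 2008) keeps the variance bounded but introduces a bias. This bias has been analyzed in several ways.

The first approach is that of Wawrzyński (2009), who introduced the estimator studied here. He reduces the bias to the probability of truncation. For a single action, he bounds this probability by Markov's inequality, a Taylor expansion and the Fisher information, and then absorbs the cubic and quartic terms into a quadratic one. A further proposition splits the threshold among several independent actions and applies a union bound.

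Another approach goes through divergences. Papini et al. (2019) and Metelli et al. (2020) bound the truncation bias by Rényi divergences. The mass lost by truncation can also be compared with the relative entropy (Sason & Verdú, 2016; Sason, 2018). The divergence between trajectory distributions then remains to be estimated. Xu et al. (2019) do so for the $\chi^2$-divergence by differentiating it twice, assuming a bounded score and a bounded variance of the ratios.

The third approach treats the bias within an analysis of the whole learning process. Zheng et al. (2026) do this for truncated one-step ratios, under bounded scores and uniform ergodicity. Their bounds cover further sources of bias and are linear in the accumulated step-sizes.

### 1.1. Contribution

This paper offers the following:

- A short, self-contained proof of the main theorem of Wawrzyński (2009), that is, of Propositions 4 and 5 of that paper. It uses no Fisher information, independence of actions, union bound, divergence inequality, or differentiation under the integral sign.

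- From the same argument, an exponentially small bound on the bias in place of the quadratic one, and an example with a matching rate.

The variance bound and the reduction of the bias to the probability of truncation follow Wawrzyński; both are immediate and are proved again below. What lies between them in the original is replaced by Proposition 1. That proposition is a bound of Chernoff's (1952) type, and similar bounds for adaptively generated sequences are used in differential privacy (Abadi et al., 2016). Its proof turns a known identity into an inequality: in an exponential family, $p_1^\tau p_0^{1-\tau}$ is proportional to the density at the extrapolated natural parameter (see Nielsen & Nock, 2011).

Sections 2 and 3 fix the notation and state the theorem. Section 4 contains the entire proof. Section 5 adds two examples and a discussion, on which the proof does not depend.

## 2. Problem Formulation

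In state $s_t$ the agent draws an action $a_t\sim\pi(\cdot\,;s_t,\theta)$, where $\theta\in\Re^{n_\theta}$ is the policy vector. The next state has density $P_s(\cdot|s_t,a_t)$, and the reward is a function of $a_t$ and $s_{t+1}$.

After a visit to $s_i$, a sequential Actor-Critic with critic vector $\upsilon$ adjusts its parameters in a random direction whose mean is

$$\phi(s_i,\theta,\upsilon)=\sum_{k\ge0}(\alpha\rho)^k\,E_\theta\big(G_i z_{i,k}\,\big|\,s_i\big),\qquad \alpha,\rho\in[0,1). \tag{1}$$

Here $E_\theta$ means that all actions are drawn with the vector $\theta$. The vector $G_i=G_i(\theta,\upsilon)$ is determined by $s_i$ and $a_i$. The scalar $z_{i,k}=z_{i,k}(\theta,\upsilon)$ is determined by $s_{i+k},a_{i+k},s_{i+k+1}$, and in some algorithms also by $a_{i+k+1}$. We put $\chi=1$ in the latter case and $\chi=0$ otherwise. Given $s_i$, the product $G_iz_{i,k}$ is thus a function of the next $k+1+\chi$ transitions. The directions for the actor and for the critic both have the form (1), so one analysis serves for both.

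Wawrzyński (2009) calls the policy $(M_1,M_2)$-*regular* if, in every state,

(i) $\pi(a;s,\theta)$ is continuous and differentiable in $\theta$,

(ii) the trace of the Fisher information is at most $M_1$,

(iii) the eigenvalues of $\nabla^2_\theta\ln\pi(a;s,\theta)$ lie in $[-M_2,M_2]$ for all $a$ and $\theta$.

Of the bounds in (ii) and (iii), we need only

$$\nabla^2_\theta\ln\pi(a;s,\theta)\succeq-M_2I. \tag{2}$$

Actions whose density is zero for all $\theta$ are ignored. A regular policy has no other zeros, because (iii) prevents $\ln\pi$ from tending to $-\infty$ along a bounded segment.

## 3. Experience Replay

Suppose the stored action $a_{i+j}$ was drawn with the vector $\theta_{i+j}$. Let $b>1$, and let $K$ be independent of the data, with $P(K\ge k)=\rho^k$ for $k=0,1,\dots$. The *randomized-truncated estimator* of (1) is

$$\widehat\phi^r_i(\theta,\upsilon)=\sum_{k=0}^K\alpha^kG_iz_{i,k}\min\left\{\prod_{j=0}^{k+\chi}\frac{\pi(a_{i+j};s_{i+j},\theta)}{\pi(a_{i+j};s_{i+j},\theta_{i+j})},\,b\right\}. \tag{3}$$

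As in the original theorem, $i,\theta,\upsilon$ are arbitrary but fixed. Expectations are conditional on the history up to $s_i$. We let $\delta$ be a number such that

$$\|\theta-\theta_{i+j}\|\le\delta\quad\text{for all } j\ge0. \tag{4}$$

The original proof treats the $\theta_{i+j}$ as given vectors and takes $\delta=\sup_j\|\theta-\theta_{i+j}\|$. We also allow each $\theta_{i+j}$ to be any measurable function of the history preceding $a_{i+j}$, subject to (4).

The theorem to be proved reads as follows. *If $\|G_iz_{i,k}\|\le M$ uniformly and the policy is $(M_1,M_2)$-regular, then the covariance matrix $\mathcal V\widehat\phi^r_i$ has trace at most $b^2M^2/(1-\alpha)^2$, and the bias has norm at most $c\delta^2$, with $c$ independent of $i,\theta,\upsilon$ and $\delta$.*

## 4. Properties of the Randomized-Truncated Estimator

We bound the probability of truncation in Sec. 4.1 and sum the bound over $k$ in Sec. 4.2.

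### 4.1. Probability of Truncation

Consider trajectories $x=(a_i,s_{i+1},\dots,a_{i+n-1},s_{i+n})$ of $n$ transitions. For real $\tau$, put

$$p_\tau(x)=\prod_{t=i}^{i+n-1}\pi\big(a_t;s_t,\theta_t+\tau(\theta-\theta_t)\big)\,P_s(s_{t+1}|s_t,a_t). \tag{5}$$

Each $p_\tau$ is a product of successive conditional densities, so it integrates to one. The stored data have density $p_0$, and the evaluated policy has density $p_1$. The product of the first $n$ policy ratios equals $p_1/p_0$, so it is truncated on the set

$$A_n=\{x:\ p_1(x)>b\,p_0(x)\}.$$

**Proposition 1.** *Under (2) and (4), for all $n\ge1$ and $\tau\ge0$,*

$$\int_{A_n}p_1(x)\,\mathrm dx\le b^{1-\tau}\,e^{nM_2\delta^2\tau^2/2}.$$

**Proof:** For $\tau\le1$ the right-hand side is at least one. To treat $\tau>1$, fix $x\in A_n$ and consider the function

$$h(\tau)=\ln p_\tau(x)+nM_2\delta^2\tau^2/2.$$

By (2) and (4), each of the $n$ policy factors in (5) contributes at least $-M_2\delta^2$ to $h''$. The transition factors contribute nothing. Hence $h$ is convex.

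We have $h(1)\ge\ln p_1(x)$, and $h(1)-h(0)>\ln b$ because $x\in A_n$. For $\tau>1$, convexity therefore gives

$$h(\tau)\ge h(1)+(\tau-1)\big(h(1)-h(0)\big)\ge\ln p_1(x)+(\tau-1)\ln b.$$

After exponentiation this reads

$$p_1(x)\le b^{1-\tau}e^{nM_2\delta^2\tau^2/2}\,p_\tau(x).$$

Integrate over $A_n$ and use $\int p_\tau=1$. ■

### 4.2. Bounds for Variance and Bias

Since $\alpha\rho<1$, we can fix $\kappa>0$ so small that $q=e^{M_2\kappa^2/2}$ satisfies $\alpha\rho q<1$. Put

$$C=\frac{Mb\,q^{1+\chi}}{1-\alpha\rho q},\qquad c=\frac{2C}{(\kappa\ln b)^2}.$$

These constants do not depend on $i,\theta,\upsilon$ or $\delta$, so the next proposition contains the theorem of Section 3.

**Proposition 2.** *Under (2) and (4), if $\|G_iz_{i,k}\|\le M$ for all $k$, then*

$$\operatorname{tr}\mathcal V\widehat\phi^r_i(\theta,\upsilon)\le\frac{b^2M^2}{(1-\alpha)^2},\qquad \big\|E\widehat\phi^r_i(\theta,\upsilon)-\phi(s_i,\theta,\upsilon)\big\|\le C\,b^{-\kappa/\delta}\le c\,\delta^2,$$

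*where $b^{-\kappa/\delta}$ is read as $0$ for $\delta=0$.*

**Proof:** By (3), $\|\widehat\phi^r_i\|\le bM\sum_k\alpha^k=bM/(1-\alpha)$, which gives the variance bound.

The same domination lets us take the expectation of (3) term by term. The $k$-th term is present with probability $\rho^k$, and $p_0\min\{p_1/p_0,b\}=\min\{p_1,bp_0\}$. Subtracting from (1), we get

$$\phi-E\widehat\phi^r_i=\sum_{k\ge0}(\alpha\rho)^k\int G_iz_{i,k}\,\big(p_1-\min\{p_1,bp_0\}\big)\,\mathrm dx, \tag{6}$$

with $n=k+1+\chi$ in the $k$-th integral. The factor in parentheses vanishes outside $A_n$ and lies in $[0,p_1]$ on $A_n$. If $\delta=0$, then $A_n$ is empty and the bias is zero. Otherwise, Proposition 1 with $\tau=\kappa/\delta$ yields

$$\big\|\phi-E\widehat\phi^r_i\big\|\le M\,b^{1-\kappa/\delta}\sum_{k\ge0}(\alpha\rho)^kq^{k+1+\chi}=C\,b^{-\kappa/\delta}.$$

Finally, $e^{-y}\le2/y^2$ for $y=(\kappa\ln b)/\delta$, so $Cb^{-\kappa/\delta}\le c\delta^2$. ■

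## 5. Examples

### 5.1. A Gaussian Policy with a Linear Mean

The first example shows that only the constant in the exponent of Proposition 2, and not its order $1/\delta$, can be improved. Take a single state and $\pi(\cdot\,;s,\theta)=N(\theta,1)$, which is a $(1,1)$-regular policy. Let $G_iz_{i,k}\equiv1$, $\chi=0$, $\alpha\rho>0$, $\theta_{i+j}\equiv0$ and $\theta=\delta>0$.

**Proposition 3.** *In this example the bias has absolute value at least $\frac12(\alpha\rho\eta)^{\lceil1/\delta\rceil}$, where $\eta$ is the probability that a standard normal variable exceeds $\ln(2b)$.*

**Proof:** All terms of (6) are nonnegative. Keep the one with $n=k+1=\lceil1/\delta\rceil$. Under $p_1$, all $n$ actions exceed $\delta+\ln(2b)$ with probability $\eta^n$. On that event,

$$\ln(p_1/p_0)=\delta\sum_{j=0}^{n-1}(a_{i+j}-\delta/2)\ge n\delta\ln(2b)\ge\ln(2b),$$

so $p_1-\min\{p_1,bp_0\}\ge p_1/2$. The chosen term is therefore at least $(\alpha\rho)^{n-1}\eta^n/2$. ■

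### 5.2. A Gaussian Policy with a Neural Mean

The experiments of Wawrzyński (2009) use policies $N(f(s,\theta),\Sigma)$, where $f$ is a neural network. For $f$ not affine in $\theta$, the Hessian of $\ln\pi$ contains a nonzero term linear in $a$. Thus neither (iii) nor (2) holds uniformly in $a$.

The proof still applies if we extrapolate the mean instead of the weights. Suppose that, for all states and stored vectors that can occur,

$$\big\|\Sigma^{-1/2}\big(f(s,\theta)-f(s,\theta_t)\big)\big\|\le L\|\theta-\theta_t\|.$$

In (5), use the normal density with covariance $\Sigma$ and mean $(1-\tau)f(s_t,\theta_t)+\tau f(s_t,\theta)$. Then $p_0$ and $p_1$ are unchanged, and $p_\tau$ integrates to one. The logarithm of each policy factor has second derivative in $\tau$ at least $-L^2\delta^2$. Section 4 used nothing else about the policy, so Propositions 1 and 2 hold with $L^2$ in place of $M_2$. The assumption $\|G_iz_{i,k}\|\le M$ remains in force.

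### 5.3. Discussion

A proof of the quadratic bound could also be assembled from the divergence results cited in Section 1. It would need a comparison of the truncated mass with the relative entropy, the chain rule along a trajectory, and a second-order estimate of the one-step relative entropy. Proposition 1 does the work of all three with one pointwise inequality. The entropy route also stops at $\delta^2$, since in Sec. 5.1 the relative entropy equals $n\delta^2/2$.

Like the original theorem, Proposition 2 concerns fixed $\theta$ and $\upsilon$. In a running algorithm the current vectors depend on the replayed data, which is a separate source of bias (Montenegro et al., 2025). That effect, and the convergence of the algorithm, are outside the original theorem and are not treated here.

## 6. Conclusions

The variance and bias bounds for the randomized-truncated estimator have been proved at full strength by comparing the evaluated policy with an extrapolated one. The comparison is made on whole trajectories, so dependence between actions requires no separate treatment. Of the regularity conditions, only a lower bound on the Hessian of the log-policy is needed. Under it, the truncation bias is exponentially small in $1/\delta$, and in general no smaller.
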